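# A Short Completeness Proof for the Axioms of Causal Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern (2000) axiomatized reasoning about structural equations for recursive models, for models with unique solutions, and for arbitrary models. All five of his completeness results are derived here from one short lemma. The lemma follows a single assignment of values while the variables are fixed one at a time. Composition shows that every outcome asserted by a theory solves the equations, and the contrapositive of reversibility shows that nothing else does. The recursive case needs only the first of these facts. Four of the five systems are covered as originally stated. The fifth, for arbitrary models, needs two small repairs, and examples show that neither can be omitted.

## 1. Introduction

Much causal reasoning concerns what would happen if some variables were forced to take given values. Structural equations (Pearl, 1995) make such questions precise, and it is natural to ask which laws the answers obey. Galles and Pearl (1997, 1998) proposed three laws, *effectiveness*, *composition*, and *reversibility*, and proved a completeness theorem for models with a fixed causal ordering. Halpern (2000) then axiomatized three larger classes:

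1. recursive models,
2. models whose equations have exactly one solution under every intervention,
3. all models.

He treats the first two classes in a simple language and all three in a richer one, which gives five axiom systems.

His proof builds a model from a maximal consistent set of formulas. It then shows, by induction on the number of variables not intervened on, that the model agrees with the set. Each language has its own induction. The later treatments that I know at this level of generality rely on the same argument: Halpern and Peters (2022) refer back to it, and Beckers, Halpern, and Hitchcock (2023) adapt it.

This paper gives a shorter argument. A complete theory says which assignments $v$ are possible outcomes of each intervention. Take an intervention that agrees with $v$, and enlarge it by setting one more variable to its value in $v$. Then:

- by composition, an outcome remains an outcome for *every* choice of the new variable;
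- by reversibility, a non-outcome remains a non-outcome for *some* choice, provided that there are at least two variables to choose from.

Continue until only one variable $X$ is left. At that point, being an outcome simply means satisfying the equation for $X$. So an outcome satisfies every equation and a non-outcome violates some equation, which is what completeness requires.

Several ingredients are borrowed. The definition of the equations of the model, and the use of the recursiveness axiom to order the variables, are Halpern's. Tables of outcomes are essentially the generalized structural-equations models of Peters and Halpern (2021). They show that a finite table satisfying Halpern's axioms for the richer language comes from a causal model (their Theorems 3.4 and 3.5). The passage from the modal axioms to a table is, for a single context, essentially Theorem 5.2 of Halpern and Peters (2022). What I offer is a short route from tables to models, under hypotheses that can be read directly from the axioms in either language.

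Section 2 fixes the models and languages. Section 3 states the axioms and theorems, explains the two repairs, and compares the proofs. Section 4 concludes, and Appendix A contains the full proof.

## 2. Syntax and Semantics

The setting is that of Halpern (2000), with lighter notation.

### 2.1 Causal Models

Fix a *signature*: a finite set $\mathcal U$ of exogenous variables, a finite nonempty set $\mathcal V$ of endogenous variables, and a finite range $\mathcal R(X)$ of at least two values for each variable $X$. From now on, "variable" means endogenous variable.

A *context* $u$ assigns values to $\mathcal U$, and a *state* $v$ assigns values to $\mathcal V$. An *intervention* $I$ assigns values to a subset of $\mathcal V$; the remaining variables are *free* in $I$. I use the following notation:

- $I\subseteq v$ means that $v$ extends $I$.
- $v_{-X}$ is the restriction of $v$ to $\mathcal V-\{X\}$. Both $v$ and $v_{-X}$ are interventions.
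- $I;W\leftarrow w$ extends $I$ by setting $W$ to $w$. It is defined only when $W$ is free in $I$.

A *causal model* $T$ has, for each variable $X$, a function $F_X$ that takes a context and values of the other variables, and returns a value of $X$. A state $v$ *satisfies the equation for $X$* in context $u$ if $v(X)=F_X(u,v_{-X})$. It is a *solution* of $I$ in context $u$ if $I\subseteq v$ and $v$ satisfies the equation for every variable free in $I$. Let $S^T_u(I)$ be the set of these solutions.

The model is *recursive* if there is a strict total order $\prec$ on $\mathcal V$ such that $Y\prec Z$ whenever $F_Z$ depends on $Y$. Write $\mathcal T$ for the class of all models, $\mathcal T_{\rm uniq}$ for those in which every $S^T_u(I)$ is a singleton, and $\mathcal T_{\rm rec}$ for the recursive ones. Solving for the variables in the order $\prec$ shows that $\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm uniq}$.

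### 2.2 Syntax

An *event* is a Boolean combination of expressions $X(u)=x$, where $x\in\mathcal R(X)$. It may mention several contexts. A *basic formula* has the form $[I]\varphi$, where $\varphi$ is an event. The language $\mathcal L^+$ consists of the Boolean combinations of basic formulas. Its sublanguage $\mathcal L_{\rm uniq}$ uses only the basic formulas $[I](X(u)=x)$, which are written $X_I(u)=x$.

The formula $\langle I\rangle\varphi$ abbreviates $\neg[I]\neg\varphi$, and $\vec Y(u)=\vec y$ abbreviates the conjunction of the expressions $Y_i(u)=y_i$. In particular, $\mathcal V(u)=v$ describes a whole state. The event $\mathit{true}(u)$ is a tautology that mentions only $u$, and $\mathit{false}(u)$ is its negation.

For distinct variables $Y$ and $Z$, the formula $Y\leadsto Z$ is the disjunction of all formulas
$$Z_I(u)=z\ \wedge\ Z_{I;Y\leftarrow y}(u)=z'\qquad\text{with } z\ne z'.$$

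### 2.3 Semantics

A *table* $O$ assigns a set $O_u(I)$ of states, called *outcomes*, to every context $u$ and intervention $I$. It is *single-valued* if all these sets are singletons.

Define $O\models[I]\varphi$ to hold if $\varphi$ is true under every choice of one outcome $f(u)\in O_u(I)$ for each context $u$ mentioned in $\varphi$. Here $X(u)=x$ is true if $f(u)$ gives $X$ the value $x$. The Boolean connectives are interpreted classically. A formula is true in a model $T$ if it is true in the table $S^T$.

Halpern spells out the semantics for events that mention one context. For other events, the definition above makes the choices in different contexts independent, as his axiom D11 prescribes.

## 3. Complete Axiomatizations

In each system below, the only rule of inference is modus ponens. A system is *sound and complete* for a language and a class of models if it proves exactly those formulas of the language that are true throughout the class.

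The axioms for $\mathcal L_{\rm uniq}$ are these.

- **C0.** Every tautology in the basic formulas.
- **C1.** $X_I(u)=x\Rightarrow\neg(X_I(u)=x')$, for $x\neq x'$.
- **C2.** $\bigvee_{x\in\mathcal R(X)}X_I(u)=x$.
- **C3** (composition). $(W_I(u)=w\wedge Y_I(u)=y)\Rightarrow Y_{I;W\leftarrow w}(u)=y$.
- **C4** (effectiveness). $X_{I;X\leftarrow x}(u)=x$.
- **C5** (reversibility). $(Y_{I;W\leftarrow w}(u)=y\wedge W_{I;Y\leftarrow y}(u)=w)\Rightarrow Y_I(u)=y$, for $W\ne Y$.
- **C6** (recursiveness). $(X_0\leadsto X_1\wedge\dots\wedge X_{k-1}\leadsto X_k)\Rightarrow\neg(X_k\leadsto X_0)$, for $k\ge1$ and distinct $X_0,\dots,X_k$.

The distinctness conditions on variables, and the convention that an intervention is unordered, are left implicit in the original paper; see Halpern (2013) and Beckers et al. (2023).

The system $\mathrm{AX}_{\rm uniq}$ has axioms C0–C5. The system $\mathrm{AX}_{\rm rec}$ has axioms C0–C4 and C6.

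**Theorem 3.1** (Halpern, 2000, Theorem 3.2). *For the language $\mathcal L_{\rm uniq}$, the systems $\mathrm{AX}_{\rm uniq}$ and $\mathrm{AX}_{\rm rec}$ are sound and complete for $\mathcal T_{\rm uniq}$ and $\mathcal T_{\rm rec}$, respectively.*

The proof is in Appendix A.

Halpern's induction for this theorem establishes three things together: the equations have a solution, the solution is unique, and it has the values asserted by the theory. The existence step uses the induction hypothesis at two larger interventions, and so does the uniqueness step. His recursive case reuses this induction. It therefore also needs the result, cited from Galles and Pearl, that C5 is derivable in $\mathrm{AX}_{\rm rec}$.

The proof here replaces that induction with two independent inclusions. Each repeats one axiom along a chain of interventions, keeping track only of whether one fixed state is an outcome. No derivation of C5 is needed.

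The axioms for $\mathcal L^+$ are these.

- **D0.** Every tautology in the basic formulas.
- **D1.** $[I](X(u)=x\Rightarrow X(u)\ne x')$, for $x\ne x'$.
- **D2.** $[I]\bigvee_{x\in\mathcal R(X)}X(u)=x$.
- **D3** (composition). $\langle I\rangle(W(u)=w\wedge\vec Y(u)=\vec y)\Rightarrow\langle I;W\leftarrow w\rangle(\vec Y(u)=\vec y)$.
- **D4** (effectiveness). $[I;X\leftarrow x](X(u)=x)$.
- **D5** (reversibility). If $W\neq Y$ and $\vec Z$ lists the other variables free in $I$,
$$\begin{aligned}&\big(\langle I;Y\leftarrow y\rangle(W(u)=w\wedge\vec Z(u)=\vec z)\ \wedge\ \langle I;W\leftarrow w\rangle(Y(u)=y\wedge\vec Z(u)=\vec z)\big)\\&\qquad\Rightarrow\langle I\rangle(W(u)=w\wedge Y(u)=y\wedge\vec Z(u)=\vec z).\end{aligned}$$
- **D6.** The same as C6.
- **D7.** $([I]\varphi\wedge[I](\varphi\Rightarrow\psi))\Rightarrow[I]\psi$, if $\psi$ mentions every context that $\varphi$ mentions.
- **D8.** $[I]\varphi$, for every tautologous event $\varphi$.
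- **D9.** $\langle I\rangle\mathit{true}(u)\wedge\bigvee_{x\in\mathcal R(X)}[I](X(u)=x)$, if no variable other than $X$ is free in $I$.
- **D10.** The formula of D9, for all $I$ and $X$.
- **D11.** $\langle I\rangle(\varphi_1\wedge\dots\wedge\varphi_k)\Leftrightarrow(\langle I\rangle\varphi_1\wedge\dots\wedge\langle I\rangle\varphi_k)$, if each $\varphi_i$ mentions a single context $u_i$ and the $u_i$ are distinct.

The system $\mathrm{AX}^+$ has all of these axioms except D6 and D10. Adding D10 gives $\mathrm{AX}^+_{\rm uniq}$, and adding both gives $\mathrm{AX}^+_{\rm rec}$.

This list departs from the printed one in two places. First, the printed D9 omits the case where no variable is free. Beckers et al. (2023) added that case, remarking that it seems to be needed. The next example confirms this.

**Example 3.2.** Take one binary variable $X$ and a single context $u$, and identify a state with the value of $X$. Let
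$$O_u(\emptyset)=O_u(X\leftarrow0)=\{0\},\qquad O_u(X\leftarrow1)=\emptyset.$$
Axioms D0–D2, D7, D8, and D11 hold in every table with one context. Axiom D5 has no instances, and D3, D4, and the printed D9 hold by inspection. So $O$ satisfies every theorem of the printed $\mathrm{AX}^+$. But it falsifies $\langle X\leftarrow1\rangle\mathit{true}(u)$, which is true in every model. ∎

Second, the printed D7 has no condition on contexts. The condition is vacuous when there is only one context, but in general it cannot be dropped.

**Example 3.3.** Let $U$, $X$, and $Y$ be binary, with $U$ exogenous, and take the equations $X=Y$ and $Y=X+U \bmod 2$. They have solutions in context $0$ and none in context $1$. Hence this model falsifies
$$[\emptyset]\mathit{false}(1)\Rightarrow[\emptyset]\mathit{false}(0).$$
Yet D8 and the unrestricted D7 prove this formula, because $\mathit{false}(1)\Rightarrow\mathit{false}(0)$ is a tautology. Each event in the displayed formula mentions only one context, so the failure does not depend on how other events are interpreted. ∎

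Neither change matters for $\mathrm{AX}^+_{\rm uniq}$ or $\mathrm{AX}^+_{\rm rec}$. The extra instances of D9 are already instances of D10, and the unrestricted D7 holds in every single-valued table. For these two systems, the next theorem therefore also gives the printed statements.

**Theorem 3.4** (Halpern, 2000, Theorem 3.3, with the repairs above). *For the language $\mathcal L^+$, the systems $\mathrm{AX}^+$, $\mathrm{AX}^+_{\rm uniq}$, and $\mathrm{AX}^+_{\rm rec}$ are sound and complete for $\mathcal T$, $\mathcal T_{\rm uniq}$, and $\mathcal T_{\rm rec}$, respectively.*

The proof is in Appendix A. Where Halpern uses a second induction, it applies the lemma already used for Theorem 3.1.

## 4. Conclusion

Each of the three main axioms has one job in the proof. Composition makes every outcome a solution, reversibility makes every solution an outcome, and recursiveness orders the variables. These three facts are proved independently of one another and of the choice of language.

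The separation also explains why $\mathrm{AX}_{\rm rec}$ can do without reversibility. In the recursive case there is exactly one outcome and exactly one solution, so either inclusion gives equality. By the same reasoning, $\mathrm{AX}_{\rm rec}$ remains sound and complete if C3 is replaced by C5.

## Appendix A. Proofs

The only result from logic that I use is the completeness of propositional logic: if $\theta$ cannot be derived from a set $\Gamma$ by tautologies and modus ponens, then some truth assignment makes $\Gamma$ true and $\theta$ false. It is applied with the basic formulas as propositional letters.

The following conditions on a table $O$ are understood to hold for all $u$, $I$, and $v$.

- **P1.** If $v\in O_u(I)$, then $I\subseteq v$.
- **P2.** If at most one variable is free in $I$, then $O_u(I)$ is a singleton.
- **P3.** If $v\in O_u(I)$, then $v\in O_u(I;W\leftarrow v(W))$ for *every* $W$ free in $I$.
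- **P4.** If $I\subseteq v$, at least two variables are free in $I$, and $v\notin O_u(I)$, then $v\notin O_u(I;W\leftarrow v(W))$ for *some* $W$ free in $I$.

**Lemma A.1.** *Let $O$ satisfy P1 and P2. Define a model $T$ by letting $F_X(u,v_{-X})$ be the value of $X$ in the only element of $O_u(v_{-X})$.*

*(a) If $O$ satisfies P3, then $O_u(I)\subseteq S^T_u(I)$ for all $u$ and $I$.*

*(b) If $O$ satisfies P4, then $S^T_u(I)\subseteq O_u(I)$ for all $u$ and $I$.*

*(c) If $O$ is single-valued and satisfies C6, then $T$ is recursive.*

**Proof.** By P1, the only element of $O_u(v_{-X})$ agrees with $v$ outside $X$. Hence
$$v\text{ satisfies the equation for }X\text{ in context }u\iff v\in O_u(v_{-X}).\tag{1}$$

(a) Let $v\in O_u(I)$, so that $I\subseteq v$. Given $X$ free in $I$, apply P3 to each of the other free variables in turn. This gives $v\in O_u(v_{-X})$. By (1), $v$ satisfies the equation for $X$.

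(b) Let $I\subseteq v$ and $v\notin O_u(I)$. Some variable is free in $I$, since $O_u(v)=\{v\}$ by P1 and P2. Apply P4 until only one variable $X$ is free. This gives $v\notin O_u(v_{-X})$. By (1), $v$ violates the equation for $X$, so it is not a solution of $I$.

(c) Suppose that $F_Z$ depends on $Y$. Then there are a context $u$, an intervention $I$ whose free variables are $Y$ and $Z$, and values $y,y'$ such that the outcomes of $I;Y\leftarrow y$ and $I;Y\leftarrow y'$ differ at $Z$. At least one of them differs at $Z$ from the outcome of $I$, so $O\models Y\leadsto Z$. By C6, the dependence relation has no cycle, and so it extends to a strict total order. ∎

**Theorem 3.1.** *For the language $\mathcal L_{\rm uniq}$, the systems $\mathrm{AX}_{\rm uniq}$ and $\mathrm{AX}_{\rm rec}$ are sound and complete for $\mathcal T_{\rm uniq}$ and $\mathcal T_{\rm rec}$, respectively.*

**Proof.** *Soundness.* Two facts hold in every model and context.

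- **S1.** A solution $v$ of $I$ is a solution of $I;W\leftarrow v(W)$, since there is one equation fewer to satisfy.
- **S2.** If $W\ne Y$, a common solution of $I;W\leftarrow w$ and $I;Y\leftarrow y$ is a solution of $I$, since each variable free in $I$ is free in at least one of the two.

In $\mathcal T_{\rm uniq}$, axioms C0–C2 and C4 are immediate, and C3 follows from S1. Under the hypothesis of C5, S1 shows that the solutions of $I;W\leftarrow w$ and $I;Y\leftarrow y$ both solve $I;W\leftarrow w;Y\leftarrow y$. They therefore coincide, and S2 gives the conclusion.

In $\mathcal T_{\rm rec}$, solving in the order $\prec$ shows that setting $Y$ changes no earlier variable. So $Y\leadsto Z$ implies $Y\prec Z$, which gives C6.

*Completeness.* Let $\theta$ be unprovable in the system at hand. Take a truth assignment that makes the axioms true and $\theta$ false. By C1 and C2, for each $u$ and $I$ there is exactly one state $v$ such that all the formulas $X_I(u)=v(X)$ are true. Put $O_u(I)=\{v\}$. This table agrees with the assignment on the basic formulas of $\mathcal L_{\rm uniq}$, so it satisfies the axioms and falsifies $\theta$.

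Now C4 gives P1, C3 gives P3, and P2 is automatic. Let $T$ be the model of Lemma A.1. By part (a), $O_u(I)\subseteq S^T_u(I)$. It suffices to show that equality holds and that $T$ lies in the required class, for then $T$ is a countermodel to $\theta$.

For $\mathrm{AX}_{\rm rec}$, part (c) shows that $T$ is recursive. Both sides of the inclusion are then singletons, so they are equal.

For $\mathrm{AX}_{\rm uniq}$, we check P4. Under its hypotheses, $v$ differs from the outcome of $I$ at some variable $Y$, which is free by P1. Let $W$ be another free variable. The conclusion of C5 fails for $y=v(Y)$ and $w=v(W)$. Hence $v$ is not the outcome of both $I;W\leftarrow w$ and $I;Y\leftarrow y$, which is P4. Part (b) now gives $S^T=O$, and in particular $T\in\mathcal T_{\rm uniq}$. ∎

For $\mathcal L^+$, it takes one more step to turn a truth assignment into a table.

**Lemma A.2.** *Suppose that a truth assignment makes D1, D2, D7, D8, and D11 true. Then it agrees on all of $\mathcal L^+$ with the table*
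$$O_u(I)=\{v:\ \langle I\rangle(\mathcal V(u)=v)\text{ is true}\}.$$

**Proof.** It suffices to consider a basic formula $[I]\varphi$. Let $K$ be the set of contexts mentioned in $\varphi$, and consider only events whose contexts lie in $K$. Call an event $\chi$ *necessary* if $[I]\chi$ is true.

If necessary events $\chi_1,\dots,\chi_n$ tautologically imply an event $\psi$ that mentions all of $K$, then $\psi$ is necessary. To see this, apply D8 to $\chi_1\Rightarrow(\cdots\Rightarrow(\chi_n\Rightarrow\psi))$, and then apply D7 $n$ times.

For a map $f$ from $K$ to states, let $\delta_f$ be the event $\bigwedge_{u\in K}\mathcal V(u)=f(u)$. The events in D1 and D2 are necessary, and they say that each $X(u)$ has exactly one value. Given these events, $\varphi$ is tautologically equivalent to the conjunction of the $\neg\delta_f$ over all $f$ that falsify $\varphi$. Applying the previous paragraph in both directions, we get
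$$[I]\varphi\text{ is true}\iff\langle I\rangle\delta_f\text{ is false for every }f\text{ that falsifies }\varphi.$$
By D11, $\langle I\rangle\delta_f$ is true exactly when $f(u)\in O_u(I)$ for all $u\in K$. So the right-hand side says that $O\models[I]\varphi$. ∎

**Theorem 3.4.** *For the language $\mathcal L^+$, the systems $\mathrm{AX}^+$, $\mathrm{AX}^+_{\rm uniq}$, and $\mathrm{AX}^+_{\rm rec}$ are sound and complete for $\mathcal T$, $\mathcal T_{\rm uniq}$, and $\mathcal T_{\rm rec}$, respectively.*

**Proof.** *Soundness.* Axioms D0–D2, D4, D8, and D11 are immediate from the definitions. For D7, the side condition ensures that a choice of solutions for $\psi$ is also a choice for $\varphi\Rightarrow\psi$, and that it restricts to a choice for $\varphi$. Axiom D3 follows from S1. Axiom D5 follows from S2, because its two hypotheses describe the same state. For D9, an intervention with no free variable is its own only solution, and if only $X$ is free, then $F_X$ determines the only solution. Finally, D10 holds in $\mathcal T_{\rm uniq}$ by definition, and D6 is C6.

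*Completeness.* Let $\theta$ be unprovable in the system at hand. By propositional completeness and Lemma A.2, some table $O$ satisfies the axioms and falsifies $\theta$. The four conditions can now be read off.

- P1 is D4.
- For P2, choose $X$ so that no other variable is free. By D9, there is an outcome and all outcomes agree at $X$. By P1, they agree elsewhere.
- P3 is D3 with $\vec Y=\mathcal V$.
- For P4, let $I\subseteq v$, and let $W$ and $Y$ be distinct free variables. Suppose that $v$ is an outcome of both $I;W\leftarrow v(W)$ and $I;Y\leftarrow v(Y)$. Then D5 gives an outcome of $I$ that agrees with $v$ on all free variables. By P1, that outcome is $v$.

By Lemma A.1(a) and (b), $O=S^T$, so $T$ falsifies $\theta$. If the system contains D10, then $O$ is single-valued, so $T\in\mathcal T_{\rm uniq}$. If it also contains D6, then $T\in\mathcal T_{\rm rec}$ by Lemma A.1(c). ∎
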